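# THE INFORMATION IN LOCAL COMPARISONS IN PROPORTIONAL HAZARDS REGRESSION

Claude

*Autonomous unpublished manuscript*

The local partial likelihood of Fan, Gijbels and King [*Ann. Statist.* **25** (1997) 1661–1690] compares only subjects with nearby covariates, and reaches the relative risk $\psi(x_2)-\psi(x_1)$ by accumulating local slopes. Chen and Zhou [*Ann. Statist.* **35** (2007) 888–916] avoid the accumulation by comparing distant subjects directly. We determine how much is necessarily lost without such comparisons. Suppose that the order of two observed times is known only when the covariates are within distance $h$. Assume that the risk function and the censoring law have Hölder smoothness $\beta\ge1$ in the covariate, and that the design density and the failure probability are bounded above and away from zero. For a scalar covariate, the minimax mean squared error is of order $n^{-2\beta/(2\beta+1)}+\min\{1,(n^3h^4)^{-1}\}$. We also find the rate in every dimension $d$, provided that $nh^d$ grows at least as a power of $n$. For uncensored data, local comparisons asymptotically retain all the information in Cox's partial likelihood if and only if $nh^{d+1}\to\infty$. At a constant risk function and without censoring, we show that adding up separately computed local estimates is suboptimal in order for small $h$. The optimal estimator instead synchronizes the weights of neighboring two-sample estimators through a convex program.

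**1. Introduction.** In the nonparametric form of Cox's model [7], a survival time $T$ with covariate $X=x\in[0,1]^d$ has cumulative hazard

$$\Lambda(t|x)=\Lambda_0(t)\exp\{\psi(x)\},\tag{1.1}$$

where both $\psi$ and the continuous baseline $\Lambda_0$ are unknown, and $\Lambda_0(\infty)=\infty$. A censoring time $T_c\in(0,\infty]$ is independent of $T$ given $X$. The sample consists of $n$ independent copies $(X_i,Y_i,\delta_i)$ of $(X,\min(T,T_c),I\{T\le T_c\})$. Only differences of $\psi$ are identified, and the parameter of interest is the log relative risk $\alpha=\psi(x_2)-\psi(x_1)$.

Tibshirani and Hastie [16] and Fan, Gijbels and King [9] restrict the partial likelihood to one neighborhood at a time. This yields an estimate of $\psi'$, which is then integrated. Chen and Zhou [5] observed that errors made anywhere between $x_1$ and $x_2$ enter the integral. They proposed to pool the neighborhoods of $x_1$ and $x_2$ into common risk sets, and proved asymptotic normality. Their Remark 3 raises the related possibility of chaining two-point estimates through intermediate points. Chen, Guo, Sun and Wang [4] later obtained an efficient procedure from a global partial likelihood.

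These papers analyze particular estimators, and leave open the question behind the choice among them. What does a comparison of distant subjects reveal that cannot be recovered from comparisons of neighbors? To make this precise, write $i\sim j$ if $|X_i-X_j|\le h$ in the maximum norm, and define the *local comparison data*

$$\mathcal D_h=\big\{(X_i,\delta_i)_{i\le n},\ \operatorname{sign}(Y_i-Y_j)\text{ for }i\sim j\big\}.\tag{1.2}$$

Every estimator built from partial likelihoods on neighborhoods of diameter $h$ is a function of $\mathcal D_h$.

We find the minimax rate for estimating $\alpha$ from $\mathcal D_h$, under the boundedness and smoothness conditions of Section 2. The result covers every $h$ when $d=1$, and every $h$ with $nh^d\ge n^\varepsilon$ when $d\ge2$. The cost of locality is governed by

$$\kappa=n^3h^{2d+2}.$$

For $d=1$, each subject is compared with about $nh$ others, and there are two thresholds. Uniformly consistent estimation is possible exactly when $nh\gg n^{1/4}$. For uncensored data, no information about a Cox regression coefficient is lost asymptotically exactly when $nh\gg n^{1/2}$.

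Accumulating local estimates does not reach these thresholds. Already for uncensored data with constant $\psi$, a locally unbiased estimator of that form needs $nh\gtrsim n^{1/3}$ for bounded variance and $nh\gtrsim n^{2/3}$ for variance $O(1/n)$. We therefore construct a different estimator. For $d=1$ and $h$ not too small, it is asymptotically normal, with variance as close as desired to the value for a known baseline. That value is in general smaller than the variance in [5].

The closest results known to us concern the Bradley–Terry–Luce model. Hendrickx, Olshevsky and Saligrama [10] and Y. Chen [6] express estimation errors there through effective resistances. For $n$ items on a line, each compared with those up to $m$ places away, the bound in [6] has an accumulation term of order $n/m^3$ in the variance, up to logarithms. The comparisons in that model are independent. In (1.2), all comparisons of a subject involve the same survival time, and the accumulation term turns out to be $n/m^4$.

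Several of our tools are borrowed. Ratios of weighted cumulative hazards are classical two-sample estimators [1, 3], and flows come from the theory of electrical networks [8]. Bias correction by multilinear Taylor expansion is used in [11, 15]. The score of a reduced observation as a conditional expectation is treated in [12], and (A.7) below is an analogue of the Skorohod isometry [14]. The new ingredients are the synchronized weights, the percolation construction in Lemma 4, and the commutator argument for Theorem 4.

Section 2 gives the estimator and the theorems, and Section 3 concludes. The proofs are in the Appendix.

**2. Estimation from local comparisons.** Fix $\beta\ge1$, $B\ge2$ and distinct points $x_1,x_2\in(0,1)^d$. The $C^\beta$ norm is the largest of the suprema of the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of highest order. Let $\mathcal P$ be the class of models (1.1) in which:

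1. $X$ has a density $f$ with $1/B\le f\le B$;
2. $\psi$ has $C^\beta$ norm at most $B$;
3. for every $t$, the function $x\mapsto P(T_c\ge t|X=x)$ has $C^\beta$ norm at most $B$;
4. $P(\delta=1|X=x)\ge1/B$ for every $x$.

The class includes uncensored models. Write $S(t|x)=P(Y\ge t|X=x)$ and $a_x(t)=f(x)e^{\psi(x)}S(t|x)$.

2.1. *Estimation of the relative risk.* For any weight function $\varphi$, the ratio of $\int\varphi\,d\Lambda(\cdot|x)$ at two covariate values is the relative risk between them. Suppose that we estimate the log ratio for adjacent bins of $m$ subjects and add along a chain. Each interior bin enters twice with opposite signs, so its noise cancels to the extent that its two weight functions agree. Weights computed from neighboring risk sets differ by order $m^{-1/2}$. We reduce this difference to order $m^{-1}$, the spacing of the observed times.

Assume that $nh^d\ge n^\varepsilon$, where $0<\varepsilon\le1/(d+1)$. Partition $[0,1]^d$ into cubic bins $v$, with centers $\xi_v$ and side $w$, where

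$$1/w=\big\lceil 2/\min(h,n^{-1/(d+1)})\big\rceil,\qquad m=nw^d.\tag{2.1}$$

An edge $(u,v)$ is a pair of bins with a common face, oriented in the positive coordinate direction. All subjects in the two bins of an edge are comparable.

Fix an integer $k$ with $\varepsilon(k+1)\ge2(\beta+1)$. In each bin, split the subjects by index into $Q=1+(k+1)(k+2)$ groups of equal size $m_v$, discarding fewer than $Q$ subjects. The first group is the *pilot*. If some $m_v=0$, the estimator is set to zero. Otherwise it is built in three steps.

*Step 1: smoothing.* Let $K$ be a symmetric Lipschitz density supported in $[-1,1]^d$, and let $b\to0$ with $b/w\to\infty$. For $l=1,2$, let $s^{(l)}_v$ be the weights of the local polynomial smoother at $x_l$ with design points $\xi_v$, degree $\lceil\beta\rceil-1$, kernel $K$ and bandwidth $b$. Put $s_v=s_v^{(2)}-s_v^{(1)}$. We use nonrandom coefficients $J_{uv}$ such that

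$$\sum_{(u,v)}J_{uv}(z_v-z_u)=\sum_vs_vz_v\quad\text{for every array }(z_v),\tag{2.2}$$

$$\sum|J_{uv}|\le C/w,\qquad \sum J_{uv}^2\le Cw^{d-2}\mathcal E(b),\qquad \mathcal E(b)=\int_b^2r^{1-d}\,dr.\tag{2.3}$$

They are constructed in the Appendix. When $d=1$, they are the tail sums of the $s_v$.

*Step 2: synchronization.* Let $R_v(t)$ be the fraction of the pilot of bin $v$ with $Y_i\ge t$. Fix $0<\eta\le e^{-4B}/(16B^2)$. Consider functions $\varphi_v$ with values in $[0,1]$ that are constant on every interval on which $R_v$ is constant, and that satisfy

$$|\varphi_v-(R_v-\eta)_+|\le m^{-1/4},\qquad \varphi_v=0\ \text{ where }R_v\le\eta/2.\tag{2.4}$$

Choose them jointly, breaking ties by a fixed rule, to minimize

$$\sum_{(u,v)}J_{uv}^2\sum_{i\,\in\,\text{pilots of }u,v}\{\varphi_u(Y_i)-\varphi_v(Y_i)\}^4.\tag{2.5}$$

This is a feasible finite-dimensional convex program, determined by $\mathcal D_h$.

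*Step 3: weighted cumulative hazards.* Many local terms will be added, so their biases must be very small. Put $\gamma=1$ if $d=1$ and $\gamma=\beta$ if $d\ge2$. Within a nonpilot group of bin $v$, let $\omega_i$ be the weights that evaluate at $\xi_v$ the least squares polynomial fit of degree $2\lceil\gamma\rceil-2$. If they are undefined, or if $m_v\max|\omega_i|$ exceeds a large fixed constant, use $\omega_i=1/m_v$. The group supplies

$$\hat S(t)=\sum\omega_iI\{Y_i\ge t\},\qquad \hat F(t)=\sum\omega_i\delta_iI\{Y_i\le t\}.$$

Let $c_0>0$ be a small constant, and let $\chi\ge c_0/2$ be a smooth Lipschitz function with $\chi(z)=z$ for $z\ge c_0$. For a smooth function $H$ on $(0,\infty)$, define

$$H^\sharp(z_0,\dots,z_k)=\sum_{j=0}^k\frac{H^{(j)}(\chi(z_0))}{j!}\prod_{i=1}^j\{z_i-\chi(z_0)\}.$$

From $k+2$ groups, form

$$\hat W(t)=(1/z)^\sharp\big(\hat S^0(t),\dots,\hat S^k(t)\big),\qquad \hat A(\varphi)=\int\varphi\,\hat W\,d\hat F,$$

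using a different group for each $\hat S^j$ and for $\hat F$. The nonpilot groups give $k+1$ independent copies of $\hat A$. Set $\hat L_v(\varphi)=\log^\sharp(\hat A^0(\varphi),\dots,\hat A^k(\varphi))$. The estimator is

$$\hat\alpha=\sum_{(u,v)}J_{uv}\{\hat L_v(\varphi_u)-\hat L_u(\varphi_u)\}.\tag{2.6}$$

It uses only comparisons within a bin or between adjacent bins.

THEOREM 1. *Let $0<h\le1$. If $d\ge2$, assume that $nh^d\ge n^\varepsilon$ for a fixed $\varepsilon>0$. Then, for large $n$ and with constants independent of $n$ and $h$,*

$$\inf_{\tilde\alpha}\sup_{\mathcal P}E(\tilde\alpha-\alpha)^2\asymp n^{-2\beta/(2\beta+d)}+\begin{cases}\min(1,\kappa^{-1}),&d=1,\\ \kappa^{-1}\log\kappa,&d=2,\\ \kappa^{-2\beta/(2\beta+d-2)},&d\ge3,\end{cases}\tag{2.7}$$

*where the infimum is over all functions of $\mathcal D_h$. When $\kappa>1$, the rate is attained by (2.6), with a suitable $b$ and truncation to $[-2B,2B]$.*

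The first term is the rate for complete data. For $d=1$ and $\beta=2$, it dominates as soon as $h\gtrsim n^{-11/20}$. The range of the comparisons can thus be far smaller than the smoothing bandwidth $n^{-1/5}$.

The loss from splitting the sample is removed by averaging. Let $\bar\alpha$ be the mean of (2.6) over the $Q$ cyclic relabelings of the groups. Let $K^*$ be the equivalent kernel of the smoother in Step 1, which equals $K$ when $\beta\le2$.

THEOREM 2. *Let $d=1$ and $\varepsilon=1/4$, and fix a model in $\mathcal P$ with $f$ continuous at $x_1$ and $x_2$. If $b\to0$, $nb^2\to\infty$ and $n^2h^4/b\to\infty$, then*

$$\sqrt{nb}\,\Big(\bar\alpha-\sum_vs_v\psi(\xi_v)\Big)\xrightarrow{D}N(0,\sigma_\eta^2),$$

*where, with $S_{(l)}=S(\cdot|x_l)$ and $\varphi_{(l)}=(S_{(l)}-\eta)_+$,*

$$\sigma_\eta^2=\Big(\int K^{*2}\Big)\sum_{l=1}^2\frac{\int(\varphi_{(l)}^2/S_{(l)})\,d\Lambda_0}{f(x_l)e^{\psi(x_l)}(\int\varphi_{(l)}\,d\Lambda_0)^2}.$$

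REMARK 1. As $\eta\downarrow0$, $\sigma_\eta^2$ tends to $(\int K^{*2})\sum_l(\int a_{x_l}d\Lambda_0)^{-1}$, the local likelihood variance for a known baseline. For $\beta=2$ and twice continuously differentiable $\psi$, the centering gives the same leading bias as the local linear estimator of [5]. The variance of that estimator is

$$\Big(\int K^2\Big)\Big(\int\frac{a_{x_1}a_{x_2}}{a_{x_1}+a_{x_2}}\,d\Lambda_0\Big)^{-1}.$$

Since $aa'/(a+a')=\min_s\{s^2a+(1-s)^2a'\}$, this exceeds $\sigma_\eta^2$ for small $\eta$, unless $a_{x_1}$ and $a_{x_2}$ are proportional $\Lambda_0$-almost everywhere.

REMARK 2. The lower bound in Theorem 1 is proved on uncensored models, and need not hold on every subclass of $\mathcal P$. For example, a common end of follow-up compares all subjects with one time point, and so carries nonlocal information.

2.2. *The information about a regression coefficient.* In this subsection there is no censoring. Fix a model in $\mathcal P$ and a nonconstant Lipschitz function $g$. Consider the risk function $\psi+\theta g$ at $\theta=0$; linear $g$ gives the ordinary Cox coefficient. The complete-data score and the Fisher information in $\mathcal D_h$ are

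$$\dot l_g=\sum_ig(X_i)\{1-\Lambda(T_i|X_i)\},\qquad I_h(g)=E\{E(\dot l_g|\mathcal D_h)\}^2.$$

The law of $\mathcal D_h$ does not involve $\Lambda_0$. With complete data and unknown $\Lambda_0$, the efficient information is $n\sigma_g^2$, and the partial likelihood attains it [2]. Here

$$\sigma_g^2=\iint\{g(x)-\bar g(t)\}^2a_x(t)\,dx\,d\Lambda_0(t),\qquad \bar g(t)=\frac{\int g(x)a_x(t)\,dx}{\int a_x(t)\,dx}.$$

THEOREM 3. *In this uncensored model, let $h=h_n\in(0,1]$.*

(a) *If $nh^d\ge1$, then $I_h(g)\le\min\{n\sigma_g^2,\ C\kappa\int|\nabla g|^2\}$, where $C$ depends only on $d$ and $B$.*

(b) *If $nh^d\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $I_h(g)\asymp\min(n,\kappa)$ as $n\to\infty$.*

(c) *$I_h(g)/(n\sigma_g^2)\to1$ if and only if $nh^{d+1}\to\infty$.*

Call a statistic *additive* if it has the form $\Xi=\sum_A\Xi_A$. Here $A$ ranges over the sets of subjects whose covariates have diameter at most $h$, and $\Xi_A$ is a function of $X_1,\dots,X_n$ and the ranks within $A$. This class contains the integrated derivative estimator of [9] with windows of diameter $h$, any linear smoothing of it, and any chain of estimators from [5] whose links have diameter at most $h$.

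THEOREM 4. *Suppose that $\psi$ is constant and there is no censoring. Every additive statistic with finite variance satisfies*

$$\operatorname{Cov}(\Xi,\dot l_g)^2\le Cn^2h^{d+2}\Big(\int|\nabla g|^2\Big)\operatorname{Var}\Xi,$$

*where $C$ depends only on $d$ and $B$.*

REMARK 3. The covariance is the derivative of $E\Xi$ with respect to $\theta$. Thus, when $d=1$, a locally unbiased additive estimator of $\alpha$ has variance at least $c/(n^2h^3)$. This is $nh$ times the term $1/(n^3h^4)$ in (2.7). In any dimension, if $nh^d\ge n^\varepsilon$ and $nh^{d+1}\le1$, additive statistics extract at most a fraction $C/(nh^d)$ of the available information.

**3. Conclusion.** Errors do accumulate when relative risks are estimated from local comparisons, but much of the accumulation in existing methods is avoidable. The unavoidable part is determined by $\kappa=n^3h^{2d+2}$. The estimator (2.6) was designed to attain the bound, and we have not studied its finite-sample behavior. Two questions remain open. One is the minimax rate for $d\ge2$ when $nh^d$ grows more slowly than every power of $n$. The other is the exact efficiency when $nh^{d+1}$ has a finite positive limit.

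## APPENDIX: PROOFS

Constants $c,C$ do not depend on $n$ or $h$, and in the proof of Theorem 1 they are uniform over $\mathcal P$. An event is *negligible* if its probability is smaller than every power of $n$.

In Lemmas 1 and 2, and in their applications, $n$ is large and we condition on the bin of each subject. By Bernstein's inequality, $cm\le m_v\le Cm$ for all $v$ outside a negligible event, and we assume these bounds. The subjects are then independent, and identically distributed within each bin. By (2.1) and the choice of $k$,

$$m\ge cn^\varepsilon,\qquad w\le1/m,\qquad m^{-(k+1)/2}\le Cw^{\beta+1}.\tag{A.1}$$

By conditions 2 and 3, $S(t|\cdot)$ has $C^\beta$ norm at most $C$, uniformly in $t$. Put $\|\varphi\|^2=\int\varphi^2d\Lambda_0$ and $\mathcal T_v=\{t:S(t|\xi_v)\ge\eta/4\}$. On $\mathcal T_v$ we have $\Lambda_0\le C$. Call $\varphi$ *admissible at $v$* if $0\le\varphi\le1$, $\varphi$ vanishes outside $\mathcal T_v$, and $\int\varphi\,d\Lambda_0\ge e^{-B}/(3B)$.

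LEMMA 1. *There is an event $\mathcal A$, determined by the pilots and with negligible complement, on which each $\varphi_u$ is admissible at $u$ and at the bins adjacent to $u$. Moreover,*

$$E\,1_{\mathcal A}\sum J_{uv}^2\|\varphi_u-\varphi_v\|^2\le Cm^{-2}\sum J_{uv}^2.\tag{A.2}$$

PROOF. Let $\bar S_v(t)=P(Y\ge t|X\in v)$ and $\mathcal A=\{\sup_{v,t}|R_v(t)-\bar S_v(t)|\le m^{-1/4}\}$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $P(\mathcal A^c)\le2\sum_v\exp(-2m_vm^{-1/2})$, which is negligible.

On $\mathcal A$, the support requirement follows from (2.4). Condition 4 gives $\int S(t|x)\,d\Lambda_0\ge e^{-B}/B$, while

$$\int\min\{S(t|x),\eta\}\,d\Lambda_0\le\sqrt\eta\int S(t|x)^{1/2}d\Lambda_0\le2e^B\sqrt\eta\le e^{-B}/(2B).$$

Together with (2.4), this proves admissibility.

Next we bound the minimum of (2.5). Let $t_v^+$ be the smallest pilot time in bin $v$ that is at least $t$, or $\infty$ if there is none. Put $\varphi_v^*(t)=\{\bar S_v(t_v^+)-\eta\}_+$. Since $R_v(t)=R_v(t_v^+)$, these functions are feasible on $\mathcal A$.

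For fixed $t$, the event $\bar S_v(t)-\bar S_v(t_v^+)>z$ requires a fixed interval of probability at least $z$ to contain no pilot time. Its probability is at most $e^{-m_vz}$, so

$$E\{\bar S_v(t)-\bar S_v(t_v^+)\}^4\le Cm^{-4}.$$

If $t=Y_i$ is a pilot time in $u$, then $t_u^+=t$, and $t$ is independent of the pilot in $v$. Also $\sup|\bar S_u-\bar S_v|\le Cw\le C/m$. Hence $E\{\varphi_u^*(Y_i)-\varphi_v^*(Y_i)\}^4\le Cm^{-4}$, and likewise for pilot times in $v$. The minimum of (2.5), multiplied by $1_{\mathcal A}$, therefore has mean at most $Cm^{-3}\sum J_{uv}^2$.

The pilot times of $u$ and $v$ cut the time axis into intervals $I=(y',y]$ and a final half-line. On $I$, the function $\varphi_u-\varphi_v$ equals its value $\Delta_I$ at $y$. On the half-line it vanishes. Let $p_I$ be the probability that a new observed time from bin $u$ falls in the interior of $I$. On $\mathcal T_u$ we have $d\Lambda_0(t)\le CP(Y\in dt,\delta=1|X\in u)$, and this measure has no atoms. Thus, on $\mathcal A$,

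$$\|\varphi_u-\varphi_v\|^2\le C\sum_I\Delta_I^2p_I.$$

Two new times in the interior of the same $I$ are adjacent when ranked together with the pilot of $u$, with ties broken at random. By exchangeability, $E\sum_Ip_I^2\le2/(m_u+2)$. By the Cauchy–Schwarz inequality, the left side of (A.2) is at most

$$C\Big(E1_{\mathcal A}\sum J_{uv}^2\sum_I\Delta_I^4\Big)^{1/2}\Big(E\sum J_{uv}^2\sum_Ip_I^2\Big)^{1/2}\le Cm^{-2}\sum J_{uv}^2.\qquad\square$$

LEMMA 2. *There are numbers $\lambda_v$ with $\log\lambda_v=\psi(\xi_v)+O(w^\gamma)$ such that, for nonrandom $\varphi,\varphi'$ admissible at $v$,*

$$E\hat L_v(\varphi)=\log\lambda_v+\log\int\varphi\,d\Lambda_0+O(w^{\gamma+1}),$$

$$\operatorname{Var}\hat L_v(\varphi)\le C/m,\qquad \operatorname{Var}\{\hat L_v(\varphi)-\hat L_v(\varphi')\}\le C\|\varphi-\varphi'\|^2/m.$$

PROOF. We always have $\sum\omega_i=1$ and $|\omega_i|\le C/m$. By condition 1, the expected Gram matrix of the monomials in $(X_i-\xi_v)/w$ has eigenvalues bounded away from zero. By Hoeffding's inequality, the least squares weights are therefore used except with probability $O(e^{-cm})$.

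Define a signed measure $\nu_v$ on the bin by $\int q\,d\nu_v=E\sum\omega_iq(X_i)$. It has mass one and bounded total variation. For polynomials $q$ of degree at most $2\lceil\gamma\rceil-2$ that are bounded by $C$ on the bin, $\int q\,d\nu_v=q(\xi_v)+O(e^{-cm})$. Put

$$\lambda_v=\int e^\psi d\nu_v,\qquad S_v=E\hat S=\int S(\cdot|x)\,d\nu_v(x),\qquad F_v=E\hat F.$$

Then $dF_v(t)=\{\int e^{\psi(x)}S(t|x)\,d\nu_v(x)\}\,d\Lambda_0(t)$.

On the bin, each of $e^{\psi(x)}-e^{\psi(\xi_v)}$ and $S(t|x)-S(t|\xi_v)$ equals, up to $O(w^\gamma)$, a polynomial of degree at most $\lceil\gamma\rceil-1$ that vanishes at $\xi_v$ and is $O(w)$. Their $\nu_v$-integrals are thus $O(w^\gamma)$, and the integral of their product is $O(w^{\gamma+1})$. This proves the claim about $\lambda_v$, and gives $dF_v=\{\lambda_vS_v+O(w^{\gamma+1})\}d\Lambda_0$. Since $S_v\ge\eta/5$ on $\mathcal T_v$, every admissible $\varphi$ satisfies

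$$A_v(\varphi):=\int\frac{\varphi}{S_v}\,dF_v=\lambda_v\{1+O(w^{\gamma+1})\}\int\varphi\,d\Lambda_0.\tag{A.3}$$

Take $c_0$ smaller than both $\eta/5$ and $e^{-2B}/(4B)$. The function $H^\sharp$ has bounded derivatives on bounded sets, and $H^\sharp(\mu,\dots,\mu)=H(\mu)$ for $\mu\ge c_0$. If $z_0,\dots,z_k$ are bounded and independent with common mean $\mu\ge c_0$, then $E(H^\sharp|z_0)$ is the Taylor polynomial of $H$ about $\chi(z_0)$, evaluated at $\mu$. Hence

$$EH^\sharp=H(\mu)+O(E|z_0-\mu|^{k+1}).\tag{A.4}$$

Given the covariates, $\hat S(t)$ is a sum of independent terms of size $O(1/m)$, with mean $S(t|\xi_v)+O(w)$. So $\hat S(t)-S_v(t)$ is $O(m^{-1/2})$ in every $L_p$. On $\mathcal T_v$, the same is true of $\hat W(t)-1/S_v(t)$, whose mean is $O(m^{-(k+1)/2})$ by (A.4).

For any $\varphi$ supported in $\mathcal T_v$ with $|\varphi|\le1$, write

$$\hat A(\varphi)-A_v(\varphi)=\int\frac{\varphi}{S_v}\,d(\hat F-F_v)+\int\varphi\Big(\hat W-\frac1{S_v}\Big)d\hat F.$$

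Both terms are $O(m^{-1/2})$ in every $L_p$, and their sum has mean $O(m^{-(k+1)/2})$. With (A.1), (A.3) and (A.4), this gives the formula for $E\hat L_v$ and the first variance bound.

Given the covariates, the first term has mean $O(w\|\varphi\|)$ and variance $O(\|\varphi\|^2/m)$. By independence and Minkowski's inequality, the second has mean square at most $Cm^{-1}E(\int|\varphi|\,|d\hat F|)^2\le C\|\varphi\|^2/m$. Thus

$$E\{\hat A(\varphi)-A_v(\varphi)\}^2\le C\|\varphi\|^2/m.\tag{A.5}$$

Let $\zeta$ and $\zeta'$ be the vectors of errors $\hat A^j-A_v$ at $\varphi$ and $\varphi'$. By the smoothness of $\log^\sharp$,

$$\Big|\hat L_v(\varphi)-\hat L_v(\varphi')-\log\frac{A_v(\varphi)}{A_v(\varphi')}\Big|\le C|\zeta-\zeta'|+C|A_v(\varphi-\varphi')|\,|\zeta'|.$$

Apply (A.5) to $\varphi-\varphi'$ and to $\varphi'$, and use $|A_v(\varphi-\varphi')|\le C\|\varphi-\varphi'\|$. $\square$

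The next two lemmas concern uncensored models, with no conditioning on bins. A time change allows us to take $\Lambda_0(t)=t$. Write $g_i=g(X_i)$, $\psi_i=\psi(X_i)$ and $Z_i=\log T_i$. Given the covariates, $Z$ has density $p(z)=\prod_i\exp(z_i+\psi_i-e^{z_i+\psi_i})$, and each factor is at most one. For a bounded Lipschitz vector field $V$ on $\mathbb R^n$, which may depend on the covariates, define

$$D(V)=\operatorname{div}(pV)/p.$$

Then $\dot l_g=D((g_1,\dots,g_n))$.

LEMMA 3. *If $U$ is bounded and Lipschitz, and $U_i=U_j$ on $\{z_i=z_j\}$ whenever $i\sim j$, then $E\{D(U)|\mathcal D_h\}=0$.*

PROOF. Given the covariates, $\mathcal D_h$ specifies a polyhedral cone whose faces lie in hyperplanes $z_i=z_j$ with $i\sim j$. The field $U$ is tangent to these faces, and $p$ decays exponentially. By the divergence theorem, $\operatorname{div}(pU)$ integrates to zero over each cone. $\square$

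LEMMA 4. *Let $nh^d\ge1$. For every Lipschitz $g$, there is a bounded Lipschitz field $V$ with $E\{D(V)|\mathcal D_h\}=E(\dot l_g|\mathcal D_h)$ and*

$$E\sum_iV_i^2\le Cnh^2\int|\nabla g|^2,\qquad ED(V)^2\le C\kappa\int|\nabla g|^2.\tag{A.6}$$

*The constant depends only on $d$ and $B$.*

PROOF. Put $r=c/(nh^d)\le1$, with $c$ small. For $t\ge0$, link $i$ and $j$ at level $t$ if $i\sim j$ and $|z_i-z_j|\le t$. Let $G_i(t)$ be the maximum of $g_j$ over the connected cluster of $i$ at level $t$, and let $G_i(t)=g_i$ for $t<0$. Define

$$U_i=\frac1r\int_0^rG_i(t)\,dt,\qquad V_i=g_i-U_i.$$

If $i\sim j$ and $z_i=z_j$, the two clusters coincide at every level, so $U_i=U_j$.

From now on, clusters and links are those at level $r$. Let $n_i$ be the size of the cluster of $i$, and put $O_i=G_i(r)-g_i$. Moving $z$ by at most $s$ in the maximum norm replaces $G_i(t)$ by a value between $G_i(t-2s)$ and $G_i(t+2s)$. Hence $U$ is Lipschitz, and Lemma 3 applies. Almost everywhere,

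$$|V_i|\le O_i,\qquad|\partial_jV_i|\le2O_i/r,$$

and $\partial_jV_i=0$ for $j$ outside the cluster of $i$.

Two integrations by parts give

$$ED(V)^2=E\sum_{i,j}\partial_iV_j\,\partial_jV_i+E\sum_iV_i^2T_ie^{\psi_i},\tag{A.7}$$

first for smooth fields and then, by mollification, for bounded Lipschitz ones. The first sum is at most $4r^{-2}\sum_in_iO_i^2$.

By the Cauchy–Schwarz inequality along a path, $O_i^2$ is at most $n_i$ times the sum of $(g_j-g_{j'})^2$ over the links in its cluster. Within a cluster, $T_i\le e^{n_j}T_j$. Consequently $E\sum V_i^2\le\Sigma$ and $ED(V)^2\le Cr^{-2}\Sigma$, where

$$\Sigma=E\sum_{(i,j)\text{ linked}}n_i^3e^{n_i}(1+T_i)(g_i-g_j)^2.$$

A new subject is linked to a given point with probability at most $p_0=2rB(2h)^d$. Counting labeled spanning trees, the probability that the cluster of a given point contains at least $N$ other subjects is at most

$$\binom nN(N+1)^{N-1}p_0^N\le(enp_0)^N\le e^{-4N},$$

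if $c$ is small. The cluster of a linked pair $i,j$ is the union of the cluster of $i$ with $j$ deleted and the cluster of $j$ with $i$ deleted. So $E(n_i^3e^{n_i}|X_i,Z_i,X_j,Z_j)\le C$ for a linked pair. It follows that

$$\Sigma\le Cn^2r\iint_{|x-x'|\le h}\{g(x)-g(x')\}^2dx\,dx'\le Cn^2rh^{d+2}\int|\nabla g|^2.$$

The last step integrates $\nabla g$ along segments in the cube. Substituting the value of $r$ gives (A.6). $\square$

PROOF OF THEOREM 1. *Construction of $J$.* The weights $s_v^{(l)}$ are $O\{(w/b)^d\}$, vanish unless $|\xi_v-x_l|\le b$, and reproduce polynomials of degree $\lceil\beta\rceil-1$. Draw a segment from a uniform point of bin $v'$ to an independent uniform point of the cube. Take the expected signed number of its crossings of the face $(u,v)$, multiply by $s_{v'}^{(l)}$, and sum over $v'$. Call the result $J^{(l)}_{uv}$.

By telescoping, $\sum J_{uv}^{(l)}(z_v-z_u)$ is the average of the $z_v$ minus $\sum s_v^{(l)}z_v$. So $J=J^{(1)}-J^{(2)}$ satisfies (2.2). A segment starting at $x'$ crosses a face with probability at most $C$ times the solid angle of the face seen from $x'$. This is at most $C\int_{\rm face}|x-x'|^{1-d}dx$. Averaging over $x'$ gives

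$$|J_{uv}^{(l)}|\le Cw^{d-1}(b+|\xi_v-x_l|)^{1-d},$$

and summation gives (2.3).

*Upper bound.* If $d=1$ and $\kappa\le1$, use the estimator zero. If $d=1$ and $\kappa>1$, then $nh>n^{1/4}$, and we take $\varepsilon=1/4$. If $d\ge2$, decrease $\varepsilon$ to at most $1/(d+1)$.

Condition on the pilots, on the event $\mathcal A$. In the mean of (2.6), the terms $\log\int\varphi_u\,d\Lambda_0$ cancel edge by edge. By Lemma 2, (2.2) and (2.3),

$$E(\hat\alpha|\text{pilots})=\sum_vs_v\psi(\xi_v)+O(w^\gamma)=\alpha+O(b^\beta+n^{-1/2}).\tag{A.8}$$

Again by (2.2),

$$\hat\alpha=\sum_vs_v\hat L_v(\varphi_v)+\sum_{(u,v)}J_{uv}\{\hat L_v(\varphi_u)-\hat L_v(\varphi_v)\}.\tag{A.9}$$

Terms with different $v$ are conditionally independent, and each $v$ has at most $d$ incoming edges. The first sum has conditional variance at most $C\sum s_v^2/m\le C/(nb^d)$. By Lemmas 1 and 2, the conditional variance of the second, multiplied by $1_{\mathcal A}$, has mean at most

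$$Cm^{-3}\sum J_{uv}^2\le C\mathcal E(b)/\kappa_w,\qquad\kappa_w=n^3w^{2d+2}\asymp\min(\kappa,n).\tag{A.10}$$

After truncation, negligible events contribute $o(1/n)$. The risk is therefore at most $C\{b^{2\beta}+(nb^d)^{-1}+\mathcal E(b)/\kappa_w\}$. Take $b=n^{-1/(2\beta+1)}$ if $d=1$, and otherwise

$$b=\max\{n^{-1/(2\beta+d)},\ \kappa_w^{-1/(2\beta+d-2)}\}.$$

Since $\mathcal E(b)$ has order $1$, $\log(1/b)$ and $b^{2-d}$ for $d=1$, $d=2$ and $d\ge3$, this gives (2.7).

*Lower bound.* Take $f=1$, no censoring, and $\psi=\theta g$ with $0\le\theta\le1$. We may assume that $nh^d\ge1$, because increasing $h$ adds information and, for $d=1$, the right side of (2.7) has order one at $h=1/n$. By Jensen's inequality and Lemma 4, the Fisher information in $\mathcal D_h$ along this path is at most

$$I^*=C\min\Big\{n\int g^2,\ \kappa\int|\nabla g|^2\Big\}.$$

The $L_2$ distance between the root densities at $\theta=0$ and $\theta=1$ is then at most $\sqrt{I^*}/2$. If $I^*\le1$, their total variation distance is at most $1/2$. Le Cam's two-point bound then gives risk at least a constant times $\{g(x_2)-g(x_1)\}^2$.

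Let $g_0$ be smooth, equal to one for $|x|\le1/2$ and zero for $|x|\ge1$. For small $c$, each of the following choices satisfies condition 2 and $I^*\le1$.

- For the first term of (2.7), take $g=cb^\beta g_0\{(x-x_2)/b\}$ with $b=n^{-1/(2\beta+d)}$.
- For $d\ge3$, take the same function with $b=\kappa^{-1/(2\beta+d-2)}$.
- For $d=1$, take $g=c\min(1,\kappa^{-1/2})x$.
- For $d=2$, take $g=c(\kappa N)^{-1/2}\sum_{j=1}^Ng_0\{2^j(x-x_2)/|x_1-x_2|\}$ with $N=\lfloor(\log_2\kappa)/(2\beta)\rfloor$.

For $d\ge2$ we have $\kappa\ge n^{3\varepsilon}\to\infty$. In the last case, the gradients of the summands are nonzero on disjoint sets, so $\int|\nabla g|^2\le Cc^2/\kappa$. The $C^\beta$ norm is at most $Cc\kappa^{-1/2}2^{N\beta}\le Cc$, and $g(x_2)-g(x_1)=c(N/\kappa)^{1/2}$. Together these choices give (2.7). $\square$

PROOF OF THEOREM 2. The assumptions give $\kappa_w/(nb)\to\infty$ and $w=o\{(nb)^{-1/2}\}$. By the first equality in (A.8), and by (A.10), it suffices to treat the conditionally centered first sum in (A.9) for each relabeling. Here $\omega_i=1/m_v$.

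At $(\mu,\dots,\mu)$, the gradient of $H^\sharp$ has component $H'(\mu)$ in $z_1$ and zero elsewhere. Expand $\log^\sharp$ and $(1/z)^\sharp$, and use the moment bounds in the proof of Lemma 2. On $\mathcal A$, this gives

$$\hat L_v(\varphi_v)=\log A_v(\varphi_v)+\frac1{A_v(\varphi_v)}\int\frac{\varphi_v}{S_v}\Big(d\hat F-\hat S\frac{dF_v}{S_v}\Big)+O_{L_2}(m^{-1}),$$

where $\hat F$ and $\hat S$ come from two specified groups.

For $|\xi_v-x_l|\le b$, the functions $\varphi_v$, $S_v$ and $S_v^{-1}dF_v/d\Lambda_0$ converge uniformly on $\mathcal T_v$ to $\varphi_{(l)}$, $S_{(l)}$ and $e^{\psi(x_l)}$. Substituting these limits changes the linear term by a variable with conditional variance $o(1/m)$. The centered remainders are conditionally independent over bins, so they contribute $o_p\{(nb)^{-1/2}\}$.

Over the cyclic relabelings, each group supplies $\hat F$ once and $\hat S$ once. Therefore

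$$\bar\alpha-\sum_vs_v\psi(\xi_v)=\sum_{l=1}^2(-1)^l\sum_v\frac{s_v^{(l)}}{Qm_v}\sum_{i\in v}(\zeta_{li}-E\zeta_{li})+o_p\{(nb)^{-1/2}\}.$$

The inner sum is over retained subjects, and, with $N_i(t)=\delta_iI\{Y_i\le t\}$,

$$\zeta_{li}=\frac{\int(\varphi_{(l)}/S_{(l)})\,[dN_i(t)-I\{Y_i\ge t\}e^{\psi(x_l)}d\Lambda_0(t)]}{e^{\psi(x_l)}\int\varphi_{(l)}\,d\Lambda_0}.$$

These variables are bounded and differ by $O(b)$ from counting process martingale integrals. Their variances thus tend to $e^{-\psi(x_l)}\int(\varphi_{(l)}^2/S_{(l)})d\Lambda_0/(\int\varphi_{(l)}d\Lambda_0)^2$. Also $Qm_v=nwf(x_l)\{1+o_p(1)\}$ uniformly over the relevant bins, and $\sum_v(s_v^{(l)})^2\sim(w/b)\int K^{*2}$. The two neighborhoods are eventually disjoint, and each summand is $O\{1/(nb)\}$. Lindeberg's theorem completes the proof. $\square$

PROOF OF THEOREM 3. Take $\Lambda_0(t)=t$, and let $M_i(t)=N_i(t)-e^{\psi_i}\min(T_i,t)$, so that $\dot l_g=\sum_i\int g_i\,dM_i$.

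*Upper bounds.* The function $\vartheta(z)=e^{-z}\int_0^{e^z}\bar g(t)\,dt$ is bounded and Lipschitz. The field $U_i=\vartheta(z_i)$ satisfies Lemma 3, and $D(U)=\sum_i\int\bar g\,dM_i$. Hence

$$l^*=\sum_i\int(g_i-\bar g)\,dM_i$$

has the same conditional expectation as $\dot l_g$ given $\mathcal D_h$. Its variance is $n\sigma_g^2$. Together with Lemma 4, this proves (a).

Suppose that $nh^{d+1}$ is bounded along a subsequence. Since $I_h$ is nondecreasing in $h$, we may assume that it equals a positive constant, so that $\kappa\le Cn$ and $h\to0$. The derivative of $\bar g$ is minus a covariance of $g$ and $e^\psi$, and is bounded. Thus $|\partial l^*/\partial z_i|\le CT_i$. With $V$ from Lemma 4, integration by parts and (A.6) give

$$E\{l^*D(V)\}=-E\sum_iV_i\,\partial_il^*=O(nh).$$

For every $s\in[0,1]$, it follows that

$$I_h(g)\le E\{(1-s)l^*+sD(V)\}^2\le n\{(1-s)^2\sigma_g^2+Cs^2+o(1)\}.$$

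Taking $s>0$ small proves necessity in (c).

*Lower bounds.* We construct a function $\Xi$ of $\mathcal D_h$, which may depend on the true model, and use $I_h(g)\ge\operatorname{Cov}(\Xi,\dot l_g)^2/\operatorname{Var}\Xi$. For (b), use the bins (2.1). For sufficiency in (c), choose bins with $2w\le h$, $w\to0$ and $mw\to\infty$. Let the pilot be a fixed fraction $\pi\in(0,1)$ of each bin. Fix a smooth $\mathbb R^d$-valued function $\Phi(x,t)$ with compact support in $(0,1)^d\times(0,\tau-1)$, for some $\tau$.

The functions $H_v(s)=\min\{\bar S_v^{-1}(s),\tau\}$ have a common Lipschitz constant $C_1$, and $H_v(\bar S_v(t))=\min(t,\tau)$ for every $v$. Minimize (2.5), with all $J_{uv}=1$, over functions $\hat t_v$ that are constant wherever $R_v$ is and satisfy $|\hat t_v-H_v(R_v)|\le C_1m^{-1/4}$.

On $\mathcal A$, the functions $\min(t_v^+,\tau)$ are feasible, and every pilot has a time beyond $\tau$. The proof of Lemma 1 applies. The inequality $w\le1/m$ is not needed, because all bins now have the same target. We obtain $\hat t_v(t)\to\min(t,\tau)$ uniformly on $\mathcal A$, and

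$$E1_{\mathcal A}\sum_{(u,v)}\int_0^\tau(\hat t_u-\hat t_v)^2dt\le Cw^{-d}m^{-2}.\tag{A.11}$$

Let $\Phi_{uv}(t)$ be the flux of $\Phi(\cdot,t)$ from bin $u$ into bin $v$. With sums over the nonpilot subjects of $v$, put $\mathcal Y_v(t)=\sum e^{\psi_i}I\{T_i\ge t\}$ and $d\hat\Lambda_v=\sum dN_i/\mathcal Y_v$. Define

$$\Xi=n\sum_{(u,v)}\int\Phi_{uv}(\hat t_u)\,(d\hat\Lambda_u-d\hat\Lambda_v)=n\sum_v\int\Gamma_v\,d\hat\Lambda_v,$$

where $\Gamma_v$ collects the coefficients of $d\hat\Lambda_v$. Then $\sum_v\Gamma_v=0$. On $\mathcal A$, $\Gamma_v$ vanishes beyond $\tau$, and the divergence theorem gives

$$\Gamma_v(t)=\int_v\operatorname{div}_x\Phi(x,t)\,dx+o(w^d)+O\Big(w^{d-1}\sum_{u:(u,v)}|\hat t_u-\hat t_v|\Big).\tag{A.12}$$

Outside a negligible event, $\mathcal Y_v(t)=\{1+o(1)\}(1-\pi)n\int_va_x(t)\,dx$, uniformly in $v$ and $t\le\tau$. The compensators then cancel, and $\Xi$ equals

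$$\tilde\Xi=1_{\mathcal A}\,n\sum_v\int_0^\tau\frac{\Gamma_vI\{\mathcal Y_v>0\}}{\mathcal Y_v}\sum_{i\in v,\ \rm nonpilot}dM_i.$$

Both variables are bounded by a power of $n$, so we may compute moments with $\tilde\Xi$. Given the pilots and all covariates, it is a martingale integral.

Put $q=\operatorname{div}_x\Phi/a$. Let $\langle\cdot,\cdot\rangle_a$ and $\|\cdot\|_a$ refer to $L_2(a_x(t)\,dx\,dt)$. The predictable covariation of $\tilde\Xi$ and $\dot l_g$ is $n\sum_v\int\Gamma_v\{g(\xi_v)+O(w)\}dt$ outside a negligible event. The $O(w)$ terms contribute $o(n)$ by (A.12). In the identity

$$\sum_v\Gamma_vg(\xi_v)=\sum_{(u,v)}\Phi_{uv}(\hat t_u)\{g(\xi_u)-g(\xi_v)\},$$

replacing $\hat t_u$ by $t$ costs $o(1)$. Since $\int\operatorname{div}_x\Phi\,dx=0$, we obtain

$$\operatorname{Cov}(\Xi,\dot l_g)/n\to\iint g\operatorname{div}_x\Phi\,dx\,dt=\langle g-\bar g,q\rangle_a.$$

The predictable variation is $n^2\sum_v\int\Gamma_v^2/\mathcal Y_v\,dt$. By (A.11), (A.12) and the inequality $(\int_vqa)^2\le\int_vq^2a\int_va$,

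$$\operatorname{Var}\Xi/n\le\frac{1+o(1)}{1-\pi}\Big\{\|q\|_a+o(1)+\frac C{mw}\Big\}^2.$$

As $\Phi$ and $\tau$ vary, the functions $q$ are dense in the subspace $\{q:\int q(x,t)a_x(t)\,dx=0\text{ for a.e. }t\}$. Indeed, a member of the subspace orthogonal to all of them has zero distributional gradient in $x$. It is then a function of $t$ alone, and so it vanishes. The subspace contains $g-\bar g\ne0$.

Any $q$ with $\langle g-\bar g,q\rangle_a\ne0$ now gives $I_h(g)\ge cn(mw)^2\asymp\min(n,\kappa)$ for the bins (2.1). This proves (b). If $mw\to\infty$, let $n\to\infty$, and then let $q\to g-\bar g$ and $\pi\to0$. This gives $\liminf I_h(g)/n\ge\sigma_g^2$, and completes (c). $\square$

PROOF OF THEOREM 4. We may take $\psi=0$, so that the $Z_i$ are independent with density $p_1(z)=\exp(z-e^z)$. The functions $q_1=p_1'/p_1$ and $q_2=(zp_1)'/p_1$ have mean zero and finite variance. Define

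$$\Theta=\sum_{i\ne j,\ i\sim j}(g_i-g_j)\,q_1(Z_i)\,q_2(Z_j).$$

Given the covariates, terms from different unordered pairs are centered and uncorrelated. Hence

$$E\Theta^2\le CE\sum_{i\sim j}(g_i-g_j)^2\le Cn^2h^{d+2}\int|\nabla g|^2.\tag{A.13}$$

Fix the covariates and a set $A$ of diameter at most $h$. We claim that $\Theta$ and $\dot l_g$ have the same conditional expectation given the ranks within $A$. Terms with an index outside $A$ have conditional mean zero. Denote the sums of the remaining terms by $\Theta_A$ and $\dot l_A$, and the density of $(Z_i)_{i\in A}$ by $p_A$.

Define operators $\mathsf L_iF=\partial_iF$ and $\mathsf S_iF=\partial_i(z_iF)$. Operators with different indices commute, and $\mathsf S_i\mathsf L_i-\mathsf L_i\mathsf S_i=-\mathsf L_i$. Therefore, with all sums over $A$,

$$\Big(\sum_j\mathsf S_j\Big)\Big(\sum_ig_i\mathsf L_i\Big)p_A-\Big(\sum_i\mathsf L_i\Big)\Big(\sum_jg_j\mathsf S_j\Big)p_A=(\Theta_A-\dot l_A)\,p_A.$$

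The two terms on the left are divergences of exponentially decaying fields, parallel to $z$ and to $(1,\dots,1)$, respectively. Both fields are tangent to every hyperplane $z_i=z_j$. The left side thus integrates to zero over each cone on which the ranks are fixed, which proves the claim.

Summing over $A$ gives $\operatorname{Cov}(\Xi,\dot l_g)=\operatorname{Cov}(\Xi,\Theta)$. The theorem follows from (A.13) and the Cauchy–Schwarz inequality. $\square$
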